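# The Price of Summaries in Model Calibration via Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eligibility-set method of Bai, Huang and Lam calibrates a simulator by reducing each output to $m$ scalar summaries and imposing a Kolmogorov–Smirnov constraint of radius $\eta$ on each. Any choice of summaries gives valid coverage. How tight the result can be, and how many summaries to use, was left open. We show that the answer is governed by the effective sample size
$$N(m,\eta)=\eta^{-2}\log\big(1+\eta\sqrt m\,\big).$$
For $d$ aleatory variables and performance measures of smoothness $s\notin\{d/2,d\}$, the best attainable accuracy has exact order $N^{-s/d}+\eta$. This holds for every $m$ when $s=1$, and for $m$ at least of order $\log\log(1/\eta)$ when $s>1$. One family of summaries, independent of the simulator, attains this order. No family improves on it, even one chosen with knowledge of the truth. For summaries independent of the simulator, $N^{-s/d}$ is also the minimax accuracy for the epistemic parameter whenever it exceeds $\eta$. In particular, a fixed number of summaries turns $n$ observations into about $\sqrt n$.

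---

We study calibration under mixed uncertainty, as posed in the NASA Langley Challenge [2]. A simulator returns an output $y(a,e)$. The aleatory input $a$ has an unknown distribution, and the epistemic input $e$ is an unknown constant. From $n$ observed outputs, one wants to locate $e$ and to bound downstream performance measures.

Bai, Huang and Lam [1] approach this problem through distributionally robust optimization (DRO). They keep every $e$ for which some distribution of $a$ passes $m$ Kolmogorov–Smirnov (KS) tests, one for each scalar summary of the output. They prove that the true $e$ is kept with the prescribed asymptotic confidence.

They also identify a tradeoff. Further summaries describe the output better, but they enlarge the Bonferroni correction. They select twelve summaries by inspecting Fourier transforms, and ask for a rigorous way to choose the summaries and the discrepancy. This paper determines the tradeoff up to constant factors and constructs summaries that attain it.

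## 1. Overview of Our Results

Our findings are expressed through
$$N=N(m,\eta)=\eta^{-2}\log(1+\eta\sqrt m),\qquad m\ge1,\quad 0<\eta\le\tfrac12. \tag{1}$$
This quantity has order $\sqrt m/\eta$ for $m\le\eta^{-2}$ and grows logarithmically in $m$ afterwards.

- Theorem 1 gives $m$ summaries that determine the output distribution to accuracy $N^{-s/d}+\eta$, simultaneously for all Lipschitz simulators with $d$ aleatory variables.
- Theorem 2 shows that, for any $m$ summaries, some distribution with only $O(N)$ atoms passes all the tests. This yields a matching lower bound for each $d$-dimensional true distribution.
- Theorem 3 gives the corresponding minimax lower bound for $e$.
- Theorem 4 traces the loss to the KS statistic. With a different distribution-free discrepancy, few summaries suffice.

Algorithm 1 outlines the construction, whose parameters are fixed in Appendix A. The calibration linear programs (LPs) keep the form they have in [1].

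> **Algorithm 1: Constructing the summary function**
>
> **Input:** The number of summaries $m$, the radius $\eta$, the aleatory dimension $d$, the smoothness $s$, and a Lipschitz bound.
>
> **1. Partition the output space.** Form dyadic cells down to side length about $N^{-1/d}$, with local monomials of degree less than $s$ on each cell.
>
> **2. Summarize the coarse levels.** At a sparse set of levels, order the outputs by cell and then by the value of a monomial.
>
> **3. Hash the fine levels.** At each fine level $j$, assign the cells at random to $O(2^{dj})$ buckets. Repeat this a fixed number of times.
>
> **4. Mix the buckets.** Group the buckets. For each sign pattern in a suitable list, order the outputs by group and then by the signed value of a monomial.

## 2. A DRO Perspective on Conservativeness

Let $a\in A=[0,1]^d$ and $e\in E_0\subset\mathbb R^p$, and rescale the outputs to lie in $\mathcal Y=[0,1]^D$. Distances between points use the maximum norm. Write $P_{e,F}$ for the law of $y(a,e)$ when $a\sim F$. The data are $n$ independent draws from $P_{true}=P_{e_{true},F_{true}}$, and $\hat P$ is their empirical distribution.

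A summary function is a measurable map $\mathbf S=(S_1,\dots,S_m):\mathcal Y\to\mathbb R^m$. For a finite signed measure $\sigma$, put
$$\|\sigma\|_{\mathbf S}=\max_{v\le m}\ \sup_{x\in\mathbb R}|\sigma(S_v\le x)|.$$
Then $|\sigma(S_v\in I)|\le2\|\sigma\|_{\mathbf S}$ for every interval $I$. The ambiguity set and the eligibility set are
$$\mathcal U=\{(e,F):\|P_{e,F}-\hat P\|_{\mathbf S}\le\eta\},\qquad E=\{e:(e,F)\in\mathcal U\text{ for some }F\}. \tag{2}$$
The sampled LPs restrict $F$ to weights on $k$ simulated inputs. They describe a subset of $\mathcal U$, so our upper bounds apply to them for every $k$.

We use the finite-sample form of the Bonferroni radius,
$$\eta_{n,m}=\sqrt{\log(2m/\alpha)/(2n)}.$$
For $m=12$ and $\alpha=0.05$ this is the value $1.76/\sqrt n$ used in [1]. Massart's inequality [3] and a union bound give
$$\mathbb P\big(\|P_{true}-\hat P\|_{\mathbf S}<\eta_{n,m}\big)\ge1-\alpha \tag{3}$$
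for every $\mathbf S$ chosen independently of the data.

To measure conservativeness, fix $s\ge1$ and let $\underline s$ be the largest integer strictly below $s$. Let $\|\phi\|_{C^s}$ be the maximum of the sup norms of the derivatives of $\phi$ up to order $\underline s$ and the $(s-\underline s)$-Hölder constants of those of order $\underline s$. Define
$$\zeta_s(\mu,\nu)=\sup_{\|\phi\|_{C^s}\le1}\Big|\int\phi\,d(\mu-\nu)\Big|.$$
This is the largest error in a performance measure of smoothness $s$. In particular, $\zeta_1$ is the 1-Wasserstein distance.

We use two conditions, with a constant $\Lambda\ge2$.

**(L)** For each $e$, the map $a\mapsto y(a,e)$ is $\Lambda$-Lipschitz.

**(I)** There are functions $\phi_1,\dots,\phi_p$ with $\|\phi_i\|_{C^s}\le\Lambda$ and $\phi_i(y(a,e))=e_i$ for all $a,e$.

Condition (I) is a quantitative form of identifiability and is needed only for conclusions about $e$. The functions $\phi_i$ need not be known. They exist, for some $\Lambda$, whenever $E_0$ is compact and $y$ is a smooth embedding of a neighborhood of $A\times E_0$.

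Constants $c,C,m_0>0$ depend only on $s,d,D,\Lambda$ unless stated otherwise, and $c,C$ may change between occurrences. The next two sections answer two questions in turn:

1. How small can a good summary function make $\mathcal U$ and $E$?
2. What must these sets contain, whatever the summary function?

## 3. Constructing Summary Functions

**Theorem 1.** *Let $s\ge1$ with $s\notin\{d/2,d\}$, and let $0<\eta\le1/2$. Let $m\ge1$ if $s=1$, and $m\ge m_0\log\log(8/\eta)$ if $s>1$. There is a summary function $\mathbf S$ with $m$ components, depending only on $(m,\eta,s,d,D,\Lambda)$, with the following property. For every simulator satisfying (L), every $(e_{true},F_{true})$, and every probability measure $\nu$ on $\mathcal Y$,*
$$\|\nu-P_{true}\|_{\mathbf S}\le2\eta\quad\Longrightarrow\quad\zeta_s(\nu,P_{true})\le C\big(N^{-s/d}+\eta\big). \tag{4}$$
*Consequently, if $\eta\ge\eta_{n,m}$, then with probability at least $1-\alpha$ we have $(e_{true},F_{true})\in\mathcal U$ and*
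$$\sup_{(e,F)\in\mathcal U}\zeta_s(P_{e,F},P_{true})\le C\big(N^{-s/d}+\eta\big).$$
*If (I) also holds, then on the same event*
$$\sup_{e\in E}|e-e_{true}|\le C\big(N^{-s/d}+\eta\big).$$

The proof is in Appendix A. The guarantee carries over to design problems. Suppose that each design has a cost, as a function of the output, with $C^s$ norm at most one. Any criterion lying between the best and worst expected costs over $\mathcal U$ is then uniformly accurate, and its minimizer has regret at most $2C(N^{-s/d}+\eta)$.

The construction rests on two lemmas. Both the upper and the lower bounds involve
$$\gamma(R,m)=\sqrt{\frac{R}{\log(1+m/R)}}.$$
This function increases in $R$ and decreases in $m$. Concavity of the logarithm and the inequalities $x/(1+x)\le\log(1+x)\le x$ give, for $\lambda\ge1$,
$$\begin{gathered}
\sqrt\lambda\,\gamma(R,m)\le\gamma(\lambda R,m)\le\lambda\gamma(R,m),\qquad \gamma(R,m/\lambda)\le\sqrt\lambda\,\gamma(R,m),\\
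R/\sqrt m\le\gamma(R,m)\le\sqrt R+R/\sqrt m.
\end{gathered} \tag{5}$$
It is linked to (1) by
$$1/\sqrt2\le\eta\,\gamma(N,m)\le1,\qquad 1\le N\le\sqrt m/\eta. \tag{6}$$
To check the first pair of inequalities, put $u=\eta\sqrt m$. Then $m/N=u^2/\log(1+u)$ lies between $u$ and $u+u^2$. Hence $\log(1+m/N)$ lies between $\log(1+u)$ and $2\log(1+u)$.

The first lemma shows how well $m$ summaries can monitor $R$ quantities at once.

**Lemma 1.** *Let $G_1,\dots,G_R$ be a measurable partition of $\mathcal Y$, let $u:\mathcal Y\to[0,1]$ be measurable, and let $m\ge1$. There are $m$ summaries such that every finite signed measure $\sigma$ satisfies*
$$\sum_{r=1}^R\Big|\int_{G_r}u\,d\sigma\Big|\le C\big(1+\gamma(R,m)\big)\|\sigma\|_{\mathbf S},$$
*where $C$ is absolute.*

*Proof.* Put $x_r=\int_{G_r}u\,d\sigma$. Divide the indices into $\lceil R/w\rceil$ numbered groups of size at most $w$. Given signs $\xi_r$, define
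$$S(y)=3g+\xi_ru(y)\qquad\text{when }y\in G_r\text{ and }r\text{ is in group }g.$$
For each group $g$,
$$\sum_{r\text{ in group }g}\xi_rx_r=\int_0^1\Big[\sigma\big(3g+\tau<S\le3g+1\big)-\sigma\big(3g-1\le S<3g-\tau\big)\Big]d\tau. \tag{7}$$
If $S$ is one of the summaries, this has absolute value at most $4\|\sigma\|_{\mathbf S}$.

If $m<32$, take $w=1$ and a single summary. The resulting factor $4R$ is at most $C\gamma(R,m)$ by (5). Here and below, unused summaries are taken to be constant.

Otherwise set
$$w=\min\{R,\lfloor m/32\rfloor\},\qquad t=\min\{w,\lfloor\log_2(m/(16w))\rfloor\}\ge1.$$
There are $M=16w$ vectors $\xi^1,\dots,\xi^M\in\{\pm1\}^w$ with
$$\frac1M\sum_{i=1}^M|\langle\xi^i,z\rangle|\ge\frac15\|z\|_2\qquad\text{for all }z\in\mathbb R^w. \tag{8}$$
Indeed, choose them uniformly at random. For a unit vector $z$, Khintchine's inequality bounds the expected left side below by $1/\sqrt2$. Symmetrization and contraction [4] bound the expected largest downward deviation over all unit vectors by $2\sqrt{w/M}=1/2$. Some choice therefore satisfies (8).

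Split the $w$ coordinates into $t$ parts of size at most $\lceil w/t\rceil$. From each $\xi^i$, form $2^t$ sign vectors by flipping any collection of whole parts. This gives at most $16w2^t\le m$ vectors $\xi$. Applying (8) to each part of $z$ yields
$$\max_\xi|\langle\xi,z\rangle|=\max_i\sum_{\text{parts}}|\langle\xi^i,z_{\text{part}}\rangle|\ge\frac15\sum_{\text{parts}}\|z_{\text{part}}\|_2\ge\frac{\|z\|_1}{5\sqrt{\lceil w/t\rceil}}.$$
Each $\xi$, used in all groups, defines one summary. By (7),
$$\|x\|_1\le20\lceil R/w\rceil\sqrt{\lceil w/t\rceil}\,\|\sigma\|_{\mathbf S}.$$
If $w=R$, then $t\ge c\min\{R,\log(1+m/R)\}$, which gives the claim. If $w<R$, the factor is at most $CR/\sqrt m\le C\gamma(R,m)$. ∎

Applying Lemma 1 to all cells of a grid would give a rate governed by the output dimension $D$. The truth occupies only a $d$-dimensional collection of cells, but we do not know which. The second lemma handles this without a logarithmic loss.

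Let $\mathcal D_j$ be the partition of $\mathcal Y$ into dyadic cells of side $2^{-j}$. Under (L), a subcube of $A$ with side at most $2^{-j}/\Lambda$ has an image that meets at most $2^D$ of these cells. Hence, with $\Lambda_1=2^D(2\Lambda)^d$,
$$P_{true}\text{ charges at most }\Lambda_12^{dj}\text{ cells of }\mathcal D_j\text{, for every }j\ge0. \tag{9}$$

Call $Z\subset\mathcal D_j$ *admissible* if it has at most $\Lambda_12^{di}$ ancestors at each level $i<j$. Subsets of admissible sets are admissible, and every admissible set has size at most $K_j=2^D\Lambda_12^{dj}$. For a map $\pi$ on $\mathcal D_j$ and a vector $x=(x_Q)$, let $\pi x$ be the vector of bucket sums $\sum_{\pi(Q)=r}x_Q$.

**Lemma 2.** *Let $L=8D+12$ and $R_j=\lceil128K_j\rceil$. There are maps $\pi_1,\dots,\pi_L:\mathcal D_j\to\{1,\dots,R_j\}$ such that every $x$ with admissible support satisfies*
$$\|x\|_1\le\frac2L\sum_{l=1}^L\|\pi_lx\|_1.$$

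*Proof.* An admissible set of size $z$, together with its ancestors, forms a tree. Its number of nodes is at most
$$\sum_{i=0}^j\min\{z,K_j2^{-(j-i)}\}\le z\log_2(8K_j/z).$$
A depth-first traversal encodes this tree with at most two moves per node. Each move goes to the parent or to one of $2^D$ children. After padding the codes with upward moves, we see that there are at most $(8K_j/z)^{(2D+2)z}$ admissible sets of size $z$.

Choose all values $\pi_l(Q)$ independently and uniformly. For a fixed set $Z$ of size $z$, reveal its $Lz$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $z/R_j$. The probability of more than $Lz/4$ repetitions is therefore at most
$$2^{Lz}(z/R_j)^{Lz/4}\le\big(z/(8K_j)\big)^{(2D+3)z}.$$
The union bound over all nonempty admissible sets is at most $\sum_{z\ge1}8^{-z}<1$. We can thus fix maps with $\sum_l|\pi_l(Z)|\ge\frac34L|Z|$ for every admissible $Z$.

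In any bucket, $|\sum x_Q|\ge2\max|x_Q|-\sum|x_Q|$. Summing over buckets and maps gives
$$\sum_l\|\pi_lx\|_1\ge2\int_0^\infty\sum_l\big|\pi_l(\{Q:|x_Q|>\tau\})\big|\,d\tau-L\|x\|_1\ge\frac L2\|x\|_1.\qquad∎$$

## 4. Determining What No Summary Function Can Exclude

Both lower bounds follow from a counterpart of Lemma 1, which is proved in Appendix B.

**Lemma 3.** *Let $\mathbf S$ have $m$ components. Let $\mu_1,\dots,\mu_R$ be nonnegative measures of mass at most one, with $R\ge32$. There is $x\in[-1,1]^R$, with at least $R/2$ entries equal to $\pm1$, such that*
$$\sum_ix_i\mu_i(\mathcal Y)=0,\qquad\Big\|\sum_ix_i\mu_i\Big\|_{\mathbf S}\le C\sqrt{R\log(1+m/R)}=\frac{CR}{\gamma(R,m)},$$
*where $C$ is absolute.*

The first lower bound is deterministic. The summaries may depend on the simulator, the data and the true distribution.

**Theorem 2.** *Let $\mathbf S$ be any summary function with $m$ components, and let $0<\eta\le1/2$.*

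*(a) Every finitely supported probability measure $\nu$ can be reweighted to a probability measure $\nu'$ with at most $C_0N$ atoms and $\|\nu-\nu'\|_{\mathbf S}\le\eta/2$. The constant $C_0$ is absolute.*

*(b) Suppose that $P_{true}$ gives mass at most $\Lambda r^d$ to every ball of radius $r$. Then, for every realization of the data and every $s\ge1$,*
$$\sup_{F:(e_{true},F)\in\mathcal U}\zeta_s(P_{e_{true},F},P_{true})\ge c\big(N^{-s/d}+\eta\big).$$
*Moreover, if the sampled LP at some $e$ is feasible at radius $\eta/2$, then at radius $\eta$ it admits weights whose output distribution is at $\zeta_s$-distance at least $cN^{-s/d}$ from $P_{true}$.*

The hypothesis of (b) holds, for a suitable $\Lambda$, if $F_{true}$ has a bounded density and $y(\cdot,e_{true})$ is bi-Lipschitz.

*Proof.* (a) Suppose the current measure has $R>C_0N$ atoms $y_i$ with weights $w_i$, where $C_0\ge64$. At least half of the weights are at most $2/R$. Apply Lemma 3 to the corresponding measures $(R/2)w_i\delta_{y_i}$. After replacing $x$ by $-x$ if necessary, at least $R/8$ entries equal $-1$.

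Replace each weight involved by $w_i(1+x_i)$. The result is a probability measure with at most $7R/8$ atoms. Since $R\log(1+m/R)$ increases in $R$, the change in $\|\cdot\|_{\mathbf S}$ is at most
$$C/\gamma(R,m)\le C\eta\sqrt{N/R},$$
by (5) and (6). Repeat until at most $C_0N$ atoms remain. The errors are dominated by a geometric series with sum $C\eta/\sqrt{C_0}$, which is at most $\eta/2$ for large $C_0$.

(b) We first show that every probability measure $\nu'$ with at most $R$ atoms satisfies
$$\zeta_s(\nu',P_{true})\ge cR^{-s/d}. \tag{10}$$
Let $h=\frac12(2\Lambda R)^{-1/d}$. Take a smooth partition of unity $\chi(y/h-z)$, $z\in\mathbb Z^D$, with $\chi\ge0$ supported in $[-1,1]^D$. Delete the members whose support contains an atom of $\nu'$, and let $\phi$ be $ch^s$ times the sum of the others.

For small $c$ we have $\|\phi\|_{C^s}\le1$. The function $\phi$ is nonnegative and vanishes at the atoms. It equals $ch^s$ outside $R$ balls of radius $2h$, and these balls have total true mass at most $1/2$. This proves (10).

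Every reweighting of $\hat P$ has the form $P_{e_{true},F}$, where $F$ reweights the unobserved inputs. Part (a) applied to $\hat P$, followed by (10), gives the term $N^{-s/d}$. The same argument applied to an LP solution at radius $\eta/2$ gives the last assertion.

Finally, the mass bound forces the range of $y(\cdot,e_{true})$ to contain two points $y',y''$ at distance at least $c$. Both $(1-\eta)\hat P+\eta\delta_{y'}$ and $(1-\eta)\hat P+\eta\delta_{y''}$ are feasible. A coordinate function separates them by at least $c\eta$, so one of them is at distance at least $c\eta/2$ from $P_{true}$. ∎

For $e$, a lower bound must restrict how the summaries are chosen. An analyst who could invert the simulator would use the functions in (I) as summaries. We therefore treat the simulator as a black box and fix the summaries first.

**Theorem 3.** *Let $s\ge1$, $D\ge d+p$ and $E_0=[1/4,3/4]^p$. For every $\mathbf S$ with $m$ components and every $0<\eta\le1/2$, there are a simulator satisfying (L) and (I) with $\Lambda=2$, and pairs $(e_{true},F_{true})$ and $(e',F')$, such that*
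$$\|P_{e',F'}-P_{true}\|_{\mathbf S}\le\eta,\qquad|e'-e_{true}|\ge cN^{-s/d}.$$
*Both $F_{true}$ and $F'$ have densities bounded by $2^{d+2}$.*

*Proof.* Divide $A$ into $R$ equal cubes of side $h=R^{-1/d}$, where $C_1N\le R\le2^dC_1N$ and $C_1$ is a large absolute constant. Let $A_i$ be the concentric cube of side $h/2$ inside cube $i$, and let $U_i$ be the uniform distribution on $A_i$. Put $e_{true}=(1/2,\dots,1/2)$, and let $\mu_i$ be the law of $(a,e_{true},0)\in\mathcal Y$ when $a\sim U_i$.

Take $x$ from Lemma 3. Its entries sum to zero, so $M:=\sum_ix_i^+=\sum_ix_i^-\ge R/4$. Define
$$F_{true}=\frac1M\sum_ix_i^+U_i,\qquad F'=\frac1M\sum_ix_i^-U_i.$$
These distributions satisfy the density bound.

By rescaling a fixed smooth bump, obtain $\psi_i:A\to[0,1]$ equal to one on $A_i$ and supported in the interior of cube $i$. With $\delta=ch^s$, define
$$f=-\delta\sum_{i:x_i<0}\psi_i,\qquad y(a,e)=(a,\ e_1+f(a),\ e_2,\dots,e_p,\ 0).$$
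For small $c$ we have $\delta\le1/4$ and $\|f\|_{C^s}\le1$, and $f$ is 1-Lipschitz. Thus (L) holds. Condition (I) holds with $\phi_1(y)=y_{d+1}-f(y_1,\dots,y_d)$ and $\phi_i(y)=y_{d+i}$ for $i>1$.

Set $e'=e_{true}+(\delta,0,\dots,0)$. We have $f=0$ on the support of $F_{true}$ and $f=-\delta$ on the support of $F'$. Therefore
$$P_{true}-P_{e',F'}=\frac1M\sum_ix_i\mu_i.$$
Its norm is at most $C/\gamma(R,m)\le C\eta/\sqrt{C_1}\le\eta$, while $\delta\ge cN^{-s/d}$. ∎

To express this in terms of data, fix $\varepsilon\in(0,1)$ and apply the theorem with radius $\varepsilon\eta_{n,m}$. By (3), the wrong value $e'$ belongs to $E$ with probability at least $1-\alpha$ whenever the radius in (2) is at least $(1+\varepsilon)\eta_{n,m}$. Since $N(m,\varepsilon\eta)\le\varepsilon^{-2}N(m,\eta)$, only the constant changes.

## 5. Towards the Number of Summaries

Theorems 1 and 2 turn the tradeoff described in [1] into a formula.

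**Corollary 1.** *Fix $\alpha$ and take $\eta=\eta_{n,m}\le1/2$. Under the hypotheses of Theorems 1 and 2(b), the smallest bound on $\sup_{\mathcal U}\zeta_s(P_{e,F},P_{true})$ that $m$ summaries can achieve with probability $1-\alpha$ has order*
$$\left[\frac{n}{\log(2m)}\,\log\left(1+\sqrt{\frac{m\log(2m)}{n}}\right)\right]^{-s/d}+\sqrt{\frac{\log(2m)}{n}}. \tag{11}$$

*Proof.* Substitute $\eta_{n,m}$ into (1) and apply the two theorems. ∎

The first term in (11) is the cost of limited representativeness. The second is the cost of simultaneous estimation.

For $m\log(2m)\le n$, the effective sample size has order $\sqrt{mn/\log(2m)}$. It is never more than $2n$, and it reaches order $n$ only when $m\ge n^{1+c}$ for some fixed $c>0$. For comparison, (10) shows that the empirical distribution of $N$ raw observations also has error at least $cN^{-s/d}$.

Formula (11) gives three regimes.

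| Smoothness | Number of summaries | Resulting accuracy |
|---|---|---|
| $s<d/2$ | $n^{1+c}$, for any fixed $c>0$ | $n^{-s/d}$ |
| $d/2<s<d$ | order $(n/\log n)^{d/s-1}$ | $\sqrt{\log n/n}$ |
| $s>d$ | order $\log\log n$ | the KS radius $\eta_{n,m}$ |

In the first two rows, no value of $m$ gives a better order of accuracy. In the first row, $m=n^{1+o(1)}$ is too few. In the second, any smaller order of $m$ is too few. By Theorem 3, these numbers of simulator-independent summaries are also needed to guarantee the same accuracy for $e$.

The Challenge has five aleatory variables [2]. For Lipschitz performance measures and a five-dimensional output distribution, any fixed number of summaries gives at best $n^{-1/10}$. A growing family gives $n^{-1/5}$. In this case the Bonferroni correction worsens that order only after $\log m$ exceeds order $n^{3/5}$.

## 6. Changing the Discrepancy Measure

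A KS constraint allows an error of order $r\eta$ on a union of $r$ intervals. The sampling error on such a union is only of order $\sqrt{r/n}$. This suggests using
$$\|\sigma\|_{\mathbf S}^\star=\max_{v\le m}\ \sup_{r\ge1}\ \sup_{I\in\mathcal I_r}\frac{|\sigma(S_v\in I)|}{\sqrt r},$$
where $\mathcal I_r$ consists of the unions of at most $r$ intervals. On a sampled support, the corresponding constraints are still linear in the weights.

**Theorem 4.** *For every fixed $\mathbf S$, with probability at least $1-\alpha$,*
$$\|P_{true}-\hat P\|_{\mathbf S}^\star\le\eta_{n,m}+C/\sqrt n,$$
*where $C$ is absolute. Moreover, for $s\ge1$, $s\ne d/2$ and $0<\eta\le1/2$, there are $O(\log(1/\eta))$ summaries such that, for every simulator satisfying (L) and every probability measure $\nu$,*
$$\|\nu-P_{true}\|_{\mathbf S}^\star\le2\eta\quad\Longrightarrow\quad\zeta_s(\nu,P_{true})\le C(\eta^{2s/d}+\eta).$$
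*For $s=1$, one summary suffices.*

The proof is in Appendix C. For $s=1$ and $d\ge3$, a single summary with this discrepancy achieves $n^{-1/d}$. Bonferroni-corrected KS constraints require $n^{1+c}$ summaries to do the same.

## 7. Related Literature

The closest work is [1], which introduces the procedure and proves coverage without bounding the size of the sets. It builds on the KS-constrained calibration of Goeva, Lam, Qian and Zhang [5]. Bai et al. [6] develop eligibility sets with learned features. Their type II error bounds assume a given KS separation between a wrong model and the truth. Our results determine how much separation $m$ features can create. Bertsimas, Gupta and Kallus [7] relate the convergence of DRO to the consistency of the underlying goodness-of-fit test.

Recovering a distribution from one-dimensional marginals is the subject of quantitative Cramér–Wold theorems. Bobkov and Götze [8] use all linear projections, and [9] treats restricted sets of directions. Kolouri et al. [10] consider families of nonlinear projections. Here the projections are arbitrary, their number is prescribed, and we optimize over them. Encoding a cube by one digit-interleaving function, as we do for $s=1$, is an established idea; see Schmidt-Hieber [11].

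Our proofs draw on several existing techniques. Lemma 3 adapts the partial coloring argument for permutation families of Spencer, Srinivasan and Tetali [12], which builds on [13]. We use partial coloring in the form given by Lovett and Meka [14]. Sparsifying a convex combination by repeated coloring is also known; see Reis and Rothvoss [15].

Inequality (8) is a classical Euclidean embedding by random signs [16]. The passage from expansion to an $\ell_1$ inequality in Lemma 2 is due to Berinde et al. [17]. Tree-structured sparse recovery appears in Indyk and Price [18], for the Wasserstein distance, and in Indyk and Razenshteyn [19]. Those works count individual linear measurements. A KS summary instead supplies a whole chain of measurements at a common precision, which leads to the different count (1).

Multiscale bounds on distances between measures go back to Dudley [20]; see also Weed and Bach [21]. Theorem 4 combines them with standard Vapnik–Chervonenkis (VC) bounds for unions of intervals [22]. To our knowledge, the law (1) and the matching bounds of Theorems 1–3 are new.

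## 8. Discussion

The accuracy available from $m$ marginal KS constraints is determined by $N(m,\eta)$. For the output distribution, knowledge of the simulator or of the truth improves it by at most a constant factor. Improving its order requires more summaries or a different discrepancy.

These are statements about rates. Our constants grow quickly with $D$, and the summaries are discontinuous. We make no claim of numerical improvement at the sample size of the Challenge. When the simulator is a smooth embedding, a preliminary generic linear projection reduces $D$ to $2(d+p)+1$, by Whitney's argument, at the cost of changing $\Lambda$.

Some cases remain open. We have not determined the exact order at $s\in\{d/2,d\}$, or for $s>1$ with fewer than order $\log\log(1/\eta)$ summaries, although the lower bounds hold there. For $e$, our bounds match when $N^{-s/d}\ge\eta$. The minimax accuracy below the KS radius is not determined here, and a particular simulator may be easier than the worst case.

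## Appendix A. Proof of Theorem 1

Put $\sigma=P_{true}-\nu$. We construct $\mathbf S$ and bound $\zeta_s(\nu,P_{true})$ under the assumption $\|\sigma\|_{\mathbf S}\le2\eta$. Let $J=\lfloor d^{-1}\log_2N\rfloor$. By (6),
$$2^{-sJ}\le CN^{-s/d},\qquad\eta2^{dJ}\le\sqrt m. \tag{12}$$

**Reduction to local moments.** For $Q\in\mathcal D_j$ with lower corner $c_Q$, and a multi-index $\beta$ with $|\beta|\le\underline s$, define
$$u_{j,\beta}(y)=\big(2^j(y-c_Q)\big)^\beta\in[0,1]\qquad\text{for }y\in Q.$$
Let $H_0$ be the number of such multi-indices, and put
$$x_Q^\beta=\int_Qu_{j,\beta}\,d\sigma,\qquad B_j=\max_\beta\sum_{Q\in\mathcal D_j}|x_Q^\beta|.$$
Let $\Omega_j$ be the union of the cells in $\mathcal D_j$ that $P_{true}$ charges. Since $\sigma$ has total mass zero,
$$\sum_{Q\not\subset\Omega_j}|x_Q^\beta|\le\nu(\Omega_j^c)=\sigma(\Omega_j)\le B_j/2. \tag{13}$$

For $\|\phi\|_{C^s}\le1$, let $T_j\phi$ equal, on each $Q\in\mathcal D_j$, the Taylor polynomial of $\phi$ at $c_Q$ of degree $\underline s$. Then $\|\phi-T_j\phi\|_\infty\le C2^{-sj}$.

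For $j'<j$, the difference $T_j\phi-T_{j'}\phi$ is a polynomial bounded by $C2^{-sj'}$ on each cell of $\mathcal D_j$. By equivalence of norms on polynomials, its coefficients in the basis $u_{j,\beta}$ obey the same bound up to a constant. Telescoping over any levels $0=j_0<j_1<\dots<j_I=J$ gives
$$\zeta_s(\nu,P_{true})\le C\Big(B_0+\sum_{i=1}^I2^{-sj_{i-1}}B_{j_i}+2^{-sJ}\Big). \tag{14}$$
We control each selected level in one of two ways.

**Plain levels.** Number the cells of $\mathcal D_j$ by distinct integers $i_Q$. Include the $H_0$ summaries that equal $2i_Q+u_{j,\beta}$ on $Q$. For such a summary $S$,
$$x_Q^\beta=\int_0^1\sigma(2i_Q+\tau<S\le2i_Q+1)\,d\tau. \tag{15}$$
Hence $|x_Q^\beta|\le4\eta$. Summing over the charged cells by (9), and using (13) for the others, we get
$$B_j\le C\eta2^{dj}. \tag{16}$$

If $s=1$, only $\beta=0$ occurs, and one summary gives (16) for all $j\le J$. It is the index of the level-$J$ cell in depth-first order. Every coarser cell is the preimage of an interval under this summary.

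**Compressed levels.** For $j\ge1$, take the maps of Lemma 2. For each $l$ and $\beta$, apply Lemma 1 with $m_j$ summaries to the buckets of $\pi_l$ and the function $u_{j,\beta}$. This uses $Hm_j$ summaries, where $H=LH_0$, and ensures
$$\|\pi_lx^\beta\|_1\le\epsilon_j:=C\eta\big(1+\gamma(R_j,m_j)\big).$$

Write $x^\beta=x'+x''$, where $x'$ is the restriction to the cells inside $\Omega_{j-1}$. Its support is admissible by (9). Also, $\|x''\|_1\le\nu(\Omega_{j-1}^c)\le B_{j-1}/2$ by (13). Taking bucket sums does not increase the $\ell_1$ norm, so Lemma 2 gives $\|x'\|_1\le2\epsilon_j+2\|x''\|_1$. Therefore
$$B_j\le2\epsilon_j+\tfrac32B_{j-1}. \tag{17}$$

**Budget for plain levels.** Each case below uses $O(\log(J+2))$ plain levels. We have $J\le\log_2(\sqrt m/\eta)$. If $s>1$, these levels therefore use at most $m/4$ summaries once $m_0$ is large enough. If $s=1$, they use one summary.

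**The case $s>d$.** Fix $1<\theta<s/d$ and use only plain levels, with $j_{i+1}=\min\{J,\lfloor\theta j_i\rfloor+1\}$. By (16), the sum in (14) is at most
$$C\eta\sum_i2^{-(s-d\theta)j_i}\le C\eta.$$
Together with (12), this proves (4).

**The case $s<d$: choice of levels.** Fix $1<\theta<d/s$ and put $\kappa=\min\{J,\lfloor m/(4H)\rfloor\}$. Compress every level $j$ with $J-\kappa<j\le J$, using
$$m_j=\Big\lceil\frac{m}{4H(J-j+1)^2}\Big\rceil.$$
These levels use at most $m/2+H\kappa\le3m/4$ summaries, and none if $m<4H$. The total number of summaries is thus at most $m$.

The plain levels are $J-\kappa_i$, where $\kappa_0=\kappa$ and $\kappa_{i+1}=\min\{J,\lfloor\theta\kappa_i\rfloor+1\}$, ending at level zero. Level zero contributes at most $C\eta$ to (14). Other plain levels occur only if $\kappa=\lfloor m/(4H)\rfloor$. By (12) and (16), their total contribution is at most
$$C\sum_i2^{-s(J-\kappa_{i+1})}\eta2^{d(J-\kappa_i)}\le C2^{-sJ}\sqrt m\sum_{r\ge\kappa}2^{-(d-s\theta)r}\le C2^{-sJ}. \tag{18}$$
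The last step holds because the sum decays exponentially in $m$.

**The case $s<d$: summing the compressed levels.** Let $\Sigma=\sum_{J-\kappa<j\le J}2^{-sj}B_j$. Since $\frac32\,2^{-s}\le\frac34$, summing (17) and rearranging gives
$$\Sigma\le8\sum_{J-\kappa<j\le J}2^{-sj}\epsilon_j+3\cdot2^{-s(J-\kappa)}B_{J-\kappa}.$$
The last term belongs to a plain level and has already been bounded.

If $s<d/2$, then (5) and (6) give
$$\epsilon_j\le C\eta+C(J-j+1)\,\eta\gamma(2^{dj},m)\le C\eta+C(J-j+1)2^{-d(J-j)/2}.$$
It follows that
$$\sum_j2^{-sj}\epsilon_j\le C\eta+C2^{-sJ}\sum_{r\ge0}(r+1)2^{-(d/2-s)r}\le C(\eta+2^{-sJ}).$$

If $d/2<s<d$, the last inequality in (5) gives
$$\epsilon_j\le C\eta2^{dj/2}+C\eta(J-j+1)2^{dj}/\sqrt m.$$
Using (12), we obtain
$$\sum_j2^{-sj}\epsilon_j\le C\eta+C\eta2^{(d-s)J}/\sqrt m\le C(\eta+2^{-sJ}).$$
In both cases, (12), (14) and (18) yield (4).

**Statistical consequences.** On the event (3), the true pair belongs to $\mathcal U$, and every $(e,F)\in\mathcal U$ satisfies $\|P_{e,F}-P_{true}\|_{\mathbf S}\le2\eta$. Thus (4) applies to all such pairs. Under (I),
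$$|e_i-e_{true,i}|=\Big|\int\phi_i\,d(P_{e,F}-P_{true})\Big|\le\Lambda\,\zeta_s(P_{e,F},P_{true}).\qquad∎$$

## Appendix B. Proof of Lemma 3

We use the partial coloring theorem of Lovett and Meka [14]. If vectors $z_i\in\mathbb R^R$ and numbers $\lambda_i\ge0$ satisfy $\sum_i\exp(-\lambda_i^2/16)\le R/16$, then there is $x\in[-1,1]^R$ with $|\langle x,z_i\rangle|\le\lambda_i\|z_i\|_2$ for all $i$ and at least $R/2$ entries equal to $\pm1$. Their statement has entries arbitrarily close to $\pm1$, and compactness gives this form.

For each $v$, the vectors $(\mu_i(S_v\le t))_{i\le R}$ increase coordinatewise with $t$. Fill the jumps by line segments and parametrize by the sum of the coordinates. This gives a coordinatewise nondecreasing curve $\Gamma_v:[0,M]\to[0,1]^R$ that contains all these vectors, with $\|\Gamma_v(\tau)\|_1=\tau$ and $M=\sum_i\mu_i(\mathcal Y)\le R$.

For each $l\ge0$, consider the increments of these curves over the dyadic intervals of length $2^l$ contained in $[0,M]$. There are at most $mR2^{-l}$ of them. Each has entries in $[0,1]$ that sum to $2^l$, so its Euclidean norm is at most $2^{l/2}$. Assign them the threshold
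$$\lambda_l=\begin{cases}\sqrt{32\log(128m/2^l)},&2^l<128m,\\0,&2^l\ge128m.\end{cases}$$
Also include the vector $(\mu_i(\mathcal Y))_i$ with threshold zero. The hypothesis of the partial coloring theorem holds because
$$1+\sum_{2^l<128m}mR2^{-l}\Big(\frac{2^l}{128m}\Big)^2+\sum_{2^l\ge128m}mR2^{-l}\le1+\frac R{64}+\frac R{64}\le\frac R{16}.$$

The resulting $x$ satisfies $\sum_ix_i\mu_i(\mathcal Y)=0$. Each $\Gamma_v(\tau)$ is a sum of at most one increment from each level, plus a remainder of $\ell_1$ norm less than one. With $K=\min\{R,128m\}$, we conclude that
$$\Big\|\sum_ix_i\mu_i\Big\|_{\mathbf S}\le1+\sum_{2^l\le K}\lambda_l2^{l/2}\le C\sqrt{K\log(256m/K)}.$$
If $R\le128m$, then $\log(256m/R)\le C\log(1+m/R)$. If $R>128m$, the right side is $C\sqrt m$, and $R\log(1+m/R)\ge m/2$. The claimed bound follows in both cases. ∎

## Appendix C. Proof of Theorem 4

The class $\mathcal I_r$ has VC dimension $2r$. The expected supremum of $|(\hat P-P_{true})(S_v\in I)|$ over $I\in\mathcal I_r$ is therefore at most $C\sqrt{r/n}$ [22]. By the bounded differences inequality, the supremum exceeds this bound by more than $\sqrt r\,\eta_{n,m}$ with probability at most
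$$\exp(-2nr\eta_{n,m}^2)=\big(\alpha/(2m)\big)^r.$$
Summing over $r\ge1$ and $v\le m$ proves the first assertion.

For the second, let $J=\lfloor d^{-1}\log_2\eta^{-2}\rfloor$, and use the plain summaries of Appendix A at every level $j\le J$. For $s=1$, use the single depth-first summary. Summing (15) over any set $Z\subset\mathcal D_j$ gives
$$\Big|\sum_{Q\in Z}x_Q^\beta\Big|\le2\eta\sqrt{|Z|}.$$
The same bound holds for the depth-first summary, under which $Z$ corresponds to at most $|Z|$ intervals.

Apply this separately to the charged cells with positive entries and to those with negative entries, and use (13) for the remaining cells. By (9), $B_j\le C\eta2^{dj/2}$. Then (14) yields
$$\zeta_s(\nu,P_{true})\le C\eta\sum_{j\le J}2^{(d/2-s)j}+C2^{-sJ}\le C(\eta^{2s/d}+\eta).\qquad∎$$
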